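# Step Sizes for the Affine and Projective Scaling Vector Fields: A Doubly Logarithmic Iteration Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayer and Lagarias showed that the affine scaling vector field of a homogeneous linear program gives an algorithm whose radial projection is Karmarkar's algorithm. For a canonical form problem with $n$ variables, input size $L$ and optimal value zero, it takes $O(nL)$ iterations. This paper keeps the hypotheses, the starting point and the vector field, and changes only the step size. The new step size is a closed formula in the current direction and the iteration number. In exact real arithmetic the resulting algorithm reaches relative accuracy $\varepsilon$ in
$$O\big(S^2\log^2(S/\eta)+S\log\log(1/\varepsilon)\big)$$
iterations. Here $\eta\in(0,1]$ is arbitrary and $S$ is the total straight line complexity of the problem at precision $\eta$. Since $S$ is bounded in terms of $n$ alone, the dependence on $L$ falls from $L$ to $\log L$. Changing the rule once, at a prescribed iteration, retains the bound $O(nL)$ as well.

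For a standard form problem with a given well centered primal-dual starting point, the bound is $O(n^4\log^2(n\kappa^*)+n^2\log\log(1/\varepsilon))$, where $\kappa^*$ is the optimized circuit imbalance of the constraint matrix. It does not depend on the costs or the right-hand side.

## 1. Introduction

Karmarkar's algorithm [K] solves a linear program by taking linear steps along the projective scaling vector field. Bayer and Lagarias [BL1, Theorem 6.1] proved that the integral curves of this field, the *P-trajectories*, are radial projections of the *A-trajectories* of an associated homogeneous problem. They deduced [BL1, Theorem 7.1] that the affine scaling vector field of that problem, with a line search on Karmarkar's potential function, gives a polynomial time algorithm. Its bound of $O(nL)$ iterations charges the same amount for every bit of accuracy.

Our object is to show that the same vector field admits a bound governed by the shape of the trajectory. We give a step size rule under which the cost depends on the number of bends of the trajectory, and only logarithmically on the lengths of the straight stretches between them.

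We recall the related work. Karmarkar's line search cannot give such a bound. It need not converge superlinearly [BL3], and Anstreicher [An] gave problems on which it takes $\Theta(\log(n/\varepsilon))$ iterations. Muramatsu and Tsuchiya [MuT] proved polynomial bounds for the homogeneous algorithm with suitable fixed step fractions, again linear in $L$. Tsuchiya and Monteiro [TM], and Saigal [Sa], obtained superlinear convergence of affine scaling by alternating half steps with long steps. We borrow this alternation. Their results are asymptotic and do not bound the number of iterations before the fast phase begins.

Global bounds with little or no dependence on $L$ are known for methods that use other directions. Vavasis and Ye [VY] obtained one with layered least squares steps, and it was improved in [DHNV]. Monteiro and Tsuchiya [MT] proved a bound with a $\log\log(1/\varepsilon)$ term for the primal-dual predictor-corrector method. Allamigeon, Dadush, Loho, Natura and Végh [ADLNV] introduced straight line complexity and gave a method taking $O(\sqrt n\,S\log(n/\eta))$ iterations. A trust region improvement appears in [DMNV]. We use the max central path of [ADLNV], and their idea of counting singular values along polarized segments.

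We do not improve the bounds of [ADLNV] and [DMNV] for those methods. Our bound is quadratic in $S$ and retains a $\log L$ term. What is new, as far as we know, is that a bound of this kind holds for Karmarkar's direction alone. The methods just cited use centering steps to return to the central path. Karmarkar's algorithm has no separate centering direction, and each step moves it to a different trajectory, so the errors of all earlier steps must be controlled together.

Section 2 states the results and outlines the proofs.

## 2. Summary of results

### A. Main results

Let $\mathbf e=(1,\dots,1)^T$. We consider the canonical form problem
$$\text{minimize }\langle c,y\rangle\quad\text{subject to}\quad Ay=0,\quad\langle \mathbf e,y\rangle=n,\quad y\ge0, \tag{2.1}$$
with side condition $A\mathbf e=0$. Let $\mathbf P$ be its polytope of feasible solutions. As in [K] and [BL1], the objective function is *normalized*, meaning that the optimal value is $0$. We suppose that $\mathbf e$ is not optimal, so that $n\ge2$, and we scale $c$ so that $\langle c,\mathbf e\rangle=1$.

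The associated homogeneous problem has the feasible cone $\mathcal K=\{x\ge0:Ax=0\}$. At a point $x>0$ of $\mathcal K$, with $X=\operatorname{diag}(x)$, its affine scaling vector is $-Xp$. Here $p$ is the orthogonal projection of $Xc$ onto $\ker(AX)$. Put
$$q=\frac{\langle c,x\rangle}{\|p\|^2}\,p,\qquad r=\mathbf e-q,\qquad \rho=\|q\circ r\|, \tag{2.2}$$
where $\circ$ is the componentwise product and $\|\cdot\|$ is the Euclidean norm.

The algorithm starts at $x^{(0)}=\mathbf e$. At iteration $k$ it evaluates (2.2) at $x=x^{(k)}$. If $\rho=0$ it stops, and we shall see that $Xr$ is then optimal. Otherwise it sets
$$x^{(k+1)}=x-\theta_kXq,\qquad \theta_k=\frac{a_k}{1+a_k}. \tag{2.3}$$
With the tolerance $\delta_k=1/(2k+4)$, the step size is
$$a_k=\begin{cases}(\delta_k/\rho)^{1/2}&\text{if }\rho>\delta_k\quad(\textit{short step}),\\ \rho^{-1/4}&\text{if }\rho\le\delta_k^4\text{ and }k\text{ is even}\quad(\textit{long step}),\\ 1&\text{otherwise}\quad(\textit{Newton step}).\end{cases} \tag{2.4}$$
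The radial projections $y^{(k)}=nx^{(k)}/\langle\mathbf e,x^{(k)}\rangle$ are iterates of the projective scaling algorithm, with new step sizes. An iteration costs one evaluation of the vector field and $O(n)$ further operations. We work in exact real arithmetic with square roots.

The complexity measure is that of [ADLNV], in the notation of [DKNOV2]. For $0\le g\le1$ define
$$f_i(g)=\max\{y_i:\ y\in\mathbf P,\ \langle c,y\rangle\le g\}. \tag{2.5}$$
This function is concave, nondecreasing and piecewise linear. For such a function $f$ and $0<\eta\le1$, the *straight line complexity* $\mathrm{SLC}_\eta(f)$ is the least number of pieces of a continuous piecewise linear function $h$ with $\eta f\le h\le f$. Throughout, $S$ denotes any number satisfying
$$S\ \ge\ \sum_{i=1}^n\mathrm{SLC}_\eta(f_i). \tag{2.6}$$
In particular $S\ge n$. The algorithm uses neither $S$ nor $\eta$.

The main result, Theorem 7.1, says that there is an absolute constant $C$ for which
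$$\langle c,y^{(K)}\rangle\le\exp\big(-\exp(K/(CS))\big)\qquad\text{whenever}\quad K\ge CS^2\log^2(S/\eta),$$
unless the algorithm has already stopped at an optimal point. No nondegeneracy assumption is made.

For rational data, the stopping rule of [K] requires only accuracy $2^{-O(L)}$. Together with Corollary 7.2, the theorem therefore replaces the bound $O(nL)$ by
$$O\big(\min\{\,nL,\ \ S^2\log^2(S/\eta)+S\log L\,\}\big).$$

The breakpoints of $f_i$ come from vertices of $\mathbf P$, so one may always take $\eta=1$ and $S=n2^n$. For important classes, $S$ and $\log(1/\eta)$ are polynomial in $n$. Section 8 shows, for example, that a problem with a totally unimodular matrix and a well centered starting point is solved to relative accuracy $\varepsilon$ in $O(n^4\log^2n+n^2\log\log(1/\varepsilon))$ iterations.

### B. Contents of this paper

Section 3 collects identities for the direction $q$. Section 4 shows that the $k$-th iterate is within a factor $2n(k+1)$ of the A-trajectory, however long the steps have been. Section 5 shows that, away from $O(S)$ exceptional times, the scaled constraints nearly split into two independent blocks. It also bounds a weighted sum of the squared distances from $q$ to the $0$–$1$ vectors describing these splittings.

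Section 6 shows that the algorithm crosses the interval between two exceptional times quickly. Section 7 adds up the counts, and Section 8 treats standard form problems. Two approximation lemmas are proved in Appendix A.

## 3. The homogeneous affine scaling step

Put $V=\ker A$ and $V_0=\{y\in V:\langle c,y\rangle=0\}$. Fix an optimal solution $y^*$ of (2.1). Note that $\langle c,\cdot\rangle\ge0$ on $\mathcal K$. For $x\in\mathcal K$ with $x>0$, let $\hat\pi$ and $\pi$ be the orthogonal projections onto $X^{-1}V$ and $X^{-1}V_0$.

**Lemma 3.1.** *Let $x\in\mathcal K$ satisfy $x>0$ and $\langle c,x\rangle>0$. Then*
$$r=\pi\mathbf e,\qquad\langle q,r\rangle=0,\qquad\hat\pi-\pi=qq^T/\|q\|^2,\qquad\langle c,Xq\rangle=\langle c,x\rangle, \tag{3.1}$$
$$\langle q,X^{-1}y\rangle=\|q\|^2\,\frac{\langle c,y\rangle}{\langle c,x\rangle}\qquad\text{for all }y\in V. \tag{3.2}$$
*Moreover $\max_i q_i\ge1$ and $\max_i r_i\ge1$. Both $\|q\|^2$ and $\|r\|^2$ lie in $[1,n]$.*

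*Proof.* For $y\in V$ we have $\langle p,X^{-1}y\rangle=\langle c,y\rangle$. Hence $X^{-1}V_0$ is the orthogonal complement of $p$ in $X^{-1}V$. Taking $y=x$ gives $\langle p,\mathbf e\rangle=\langle c,x\rangle$, so $q$ is the projection of $\mathbf e\in X^{-1}V$ on the line through $p$. This proves (3.1) and (3.2), and shows that $\|q\|^2+\|r\|^2=n$.

Taking $y=y^*$ in (3.2) shows that some $q_i\le0$, so that $r_i\ge1$. If every $q_i<1$, then $Xr$ is a positive vector of $V_0$. For small $\lambda>0$ the point $Xr-\lambda x$ would lie in $\mathcal K$ and have negative objective value, which is impossible. ■

If $\rho=0$, then $r$ is a nonzero $0$–$1$ vector and $Xr\in\mathcal K\cap V_0$. The radial projection of $Xr$ is then optimal for (2.1), which justifies the stopping rule.

**Lemma 3.2.** *At iteration $k$, with $x=x^{(k)}$ and $a=a_k$, we have*
$$a^2\rho\le\delta_k,\qquad 1+ar_i\ge\tfrac12\quad(1\le i\le n), \tag{3.3}$$
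$$x^{(k+1)}=\frac{x\circ(\mathbf e+ar)}{1+a},\qquad\langle c,x^{(k+1)}\rangle=\frac{\langle c,x\rangle}{1+a}. \tag{3.4}$$
*Thus all iterates are positive points of $\mathcal K$. The vector $y^{(k+1)}-y^{(k)}$ is a positive multiple of the projective scaling vector at $y^{(k)}$.*

*Proof.* The first inequality is immediate from (2.4). If $r_i<0$, then $r_i^2\le|q_ir_i|\le\rho$, so $a|r_i|\le\delta_k^{1/2}\le\frac12$. Formula (3.4) follows from (2.3) and (3.1).

The vector $q$ is constant along rays. Writing $y=y^{(k)}$ and $Y=\operatorname{diag}(y)$, we obtain
$$y^{(k+1)}-y=\frac{n\theta_k}{n-\theta_k\langle y,q\rangle}\Big(-Yq+\frac1n\langle y,q\rangle y\Big).$$
The scalar factor is positive because $x^{(k+1)}>0$. The vector in parentheses is a positive multiple of the projective scaling vector, by [BL1, Lemma 4.2]. ■

We measure time by the objective value, setting
$$\gamma_k=\langle c,x^{(k)}\rangle=e^{-t_k}.$$
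Thus $t_0=0$ and $t_{k+1}-t_k=\log(1+a_k)$.

For a $0$–$1$ vector $\chi$, put $U=\|q-\chi\|$. Each $|q_ir_i|$ equals $|q_i-\chi_i|\,|1\pm(q_i-\chi_i)|$, and therefore
$$U(1-U)\le\rho\le U(1+U). \tag{3.5}$$

## 4. Relations between the iterates and the A-trajectory

Parametrize the A-trajectory through $\mathbf e$ by $dx/dt=-Xq$ and $x(0)=\mathbf e$, so that $\langle c,x(t)\rangle=e^{-t}$. We compare it with the iterates by means of the linear functionals
$$\ell_k(y)=\sum_{i=1}^n y_i/x_i^{(k)}.$$
These are, up to sign, the Legendre transform coordinates of [BL2]. Earlier analyses that accumulate the errors of short affine scaling steps include [MAR] and [TL].

**Theorem 4.1.** *For every iterate and every $i$,*
$$\frac{f_i(\gamma_k)}{2n(k+1)}\le x_i^{(k)}\le(k+1)f_i(\gamma_k). \tag{4.1}$$
*Each coordinate of $x^{(k)}$ is within a factor $2n(k+1)$ of that of $x(t_k)$, and*
$$\langle c,y^{(k)}\rangle\le2n(k+1)\gamma_k. \tag{4.2}$$

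*Proof.* By (3.4), with $a=a_k$,
$$\frac{x_i^{(k)}}{x_i^{(k+1)}}=\frac{1+a}{1+ar_i}=1+aq_i-\frac{a^2q_ir_i}{1+ar_i}.$$
By (3.3), the last term has absolute value at most $2\delta_k=1/(k+2)$. Let $y\in\mathcal K$. Multiply by $y_i/x_i^{(k)}\ge0$ and sum over $i$. Using (3.2) and $a/\gamma_k=\gamma_{k+1}^{-1}-\gamma_k^{-1}$, we get
$$\frac{k+1}{k+2}\,\ell_k(y)\le\ell_{k+1}(y)\le\frac{k+2}{k+1}\,\ell_k(y)+n\big(\gamma_{k+1}^{-1}-\gamma_k^{-1}\big)\langle c,y\rangle .$$
Induction gives
$$\frac{\langle\mathbf e,y\rangle}{k+1}\le\ell_k(y)\le(k+1)\Big(\langle\mathbf e,y\rangle+\frac{n\langle c,y\rangle}{\gamma_k}\Big). \tag{4.3}$$

If $y\in\mathbf P$ and $\langle c,y\rangle\le\gamma_k$, then $y_i/x_i^{(k)}\le\ell_k(y)\le2n(k+1)$. This is the left half of (4.1).

Taking $y=x^{(k)}$ in (4.3) gives $\langle\mathbf e,x^{(k)}\rangle\le n(k+1)$. Hence $x^{(k)}/(k+1)+\lambda y^*$ lies in $\mathbf P$ for some $\lambda\ge0$. Its objective value is at most $\gamma_k$, which proves the right half.

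Since $f_i\ge y_i^*$, (4.1) gives $\langle\mathbf e,x^{(k)}\rangle\ge1/(2(k+1))$, and (4.2) follows.

Finally, along the trajectory the derivative of $\sum_i y_i/x_i(t)$ is $\|q\|^2e^t\langle c,y\rangle$, by (3.2). So (4.3) and (4.1) hold for $x(t)$, with $e^{-t}$ in place of $\gamma_k$ and $1$ in place of $k+1$. In particular $x(t)$ exists for all $t\ge0$, and the comparison follows. ■

## 5. Polarization of the iterates

In Sections 5 and 6 we fix $K\ge5000$ and suppose that the algorithm reaches $x^{(K)}$. We put
$$\delta=\delta_K\le10^{-4},\qquad\Omega=\log\frac{4n(K+1)}{\eta}.$$
Then $\Omega\ge2$, $e^{-\Omega}\le\delta$ and $e^\Omega\ge6n$.

A *staircase* is a continuous positive function on $(0,1]$ with finitely many pieces, on each of which it is either constant or proportional to $g$. By Lemma A.1 there are staircases $\varphi_i$, with at most $2S$ pieces in all, such that $\frac\eta2f_i\le\varphi_i\le f_i$. Put $\bar x_i(t)=\varphi_i(e^{-t})$. Theorem 4.1 gives
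$$\big|\log x_i^{(k)}-\log\bar x_i(t_k)\big|\le\Omega\qquad(0\le k\le K). \tag{5.1}$$

Let $\chi_i(t)\in\{0,1\}$ be the right derivative of $-\log\bar x_i(t)$. We write $N=\{i:\chi_i=1\}$ and $B=\{i:\chi_i=0\}$. A change in one $\chi_i$ is a *switch*, and there are at most $2S-n$ switches. Step $k$ is *plain* if no switch occurs in $(t_k,t_{k+1})$. We put
$$U_k=\|q(x^{(k)})-\chi(t_k)\|.$$

### A. The distance to a 0–1 vector

The next proof uses a signed sum of logarithms, in the spirit of Tsuchiya's local potential functions [T].

**Lemma 5.1.** *The sum of $\theta_kU_k^2$ over the plain steps $k<K$ is at most $7S\Omega$.*

*Proof.* We assign a $0$–$1$ vector $\chi^k$ to every step. If coordinate $i$ does not switch in $(t_k,t_{k+1})$, let $\chi_i^k=\chi_i(t_k)$. Otherwise let $\chi^k_i=0$ if $q_i\le\frac12$, and $\chi_i^k=1$ if $q_i>\frac12$. With $q,r,a,\theta$ taken at step $k$, define
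$$\sigma_{ki}=\begin{cases}\log(1+ar_i)&\text{if }\chi_i^k=1,\\-\log(1-\theta q_i)&\text{if }\chi_i^k=0.\end{cases}$$

We first bound these numbers from below. We have $-\log(1-\theta q_i)\ge\theta q_i$, and by (3.3)
$$\log(1+ar_i)\ge\frac{ar_i}{1+ar_i}=\theta r_i+\frac{a\theta q_ir_i}{1+ar_i}\ge\theta r_i-2\delta_k .$$
Since $\langle q,r\rangle=0$,
$$\|q-\chi^k\|^2=\sum_{\chi_i^k=1}(r_i-q_ir_i)+\sum_{\chi^k_i=0}(q_i-q_ir_i)=\sum_{\chi_i^k=1}r_i+\sum_{\chi_i^k=0}q_i.$$
Therefore
$$\theta_k\|q-\chi^k\|^2\le\sum_i\sigma_{ki}+2n\delta_k. \tag{5.2}$$

Next we bound their sum from above. Consider the steps lying within one piece of $\bar x_i$. For each of them, $\sigma_{ki}$ is the increment of $\log x_i-\log\bar x_i$ if $\chi_i=1$, and minus this increment if $\chi_i=0$. Their sum telescopes and is at most $2\Omega$, by (5.1).

There remain at most $2S$ pairs $(k,i)$ for which coordinate $i$ switches during step $k$. Each has $\sigma_{ki}\le2$. Indeed, if $q_i\le\frac12$, then $\sigma_{ki}\le\log2$. If $q_i>\frac12$, then $\sigma_{ki}\le a\min(\frac12,2\rho)$, and either $a\le1$ or $a\rho\le1$.

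Finally, $\sum_{k<K}2\delta_k\le\log(K+1)\le\Omega$. Summing (5.2) over $k<K$ gives a total of at most $4S\Omega+4S+n\Omega\le7S\Omega$. For a plain step, $\chi^k=\chi(t_k)$. ■

### B. Splitting of the constraints

Let $J=\operatorname{diag}(\chi(t_k))$, and let $\pi,\hat\pi$ be the projections at $x^{(k)}$. We measure the coupling between the blocks $N$ and $B$ by the operator norms
$$\zeta_k=\max\big(\|J\pi-\pi J\|,\ \|J\hat\pi-\hat\pi J\|\big).$$
The following lemma adapts the singular value count of [ADLNV] to the subspaces $V$ and $V_0$.

**Lemma 5.2.** *There is a set $E\subset[0,t_K]$ of at most $6S$ points, containing $0$, $t_K$ and all switching times between them, such that*
$$\zeta_k\le e^{2\Omega-d_k},\qquad\text{where } d_k=\operatorname{dist}(t_k,E). \tag{5.3}$$

*Proof.* Let $W$ be $V$ or $V_0$. Given a positive vector $x$ and a partition $(N,B)$, define quadratic forms on $W$ by
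$$Q_N(y)=\sum_{i\in N}y_i^2/x_i^2,\qquad Q_B(y)=\sum_{i\in B}y_i^2/x_i^2.$$
Let $\lambda_j\in[0,1]$ be the eigenvalues of $Q_N$ relative to $Q_N+Q_B$, in decreasing order. Put $\omega_j=\frac12\log(\lambda_j/(1-\lambda_j))\in[-\infty,\infty]$.

Let $\Pi$ be the projection onto $X^{-1}W$, and let $J$ be the coordinate projection onto $N$. The $\lambda_j$ are the eigenvalues of $\Pi J\Pi$ on the range of $\Pi$. Hence
$$\|J\Pi-\Pi J\|=\|(I-\Pi)J\Pi\|=\max_j\sqrt{\lambda_j(1-\lambda_j)}\le\max_je^{-|\omega_j|}. \tag{5.4}$$

By the Courant–Fischer theorem, the $\omega_j$ are the minimax values of $\frac12\log(Q_N/Q_B)$. They have the following properties.

1. Multiplying the coordinates of $x$ by factors in $[e^{-\Omega},e^\Omega]$ changes each finite $\omega_j$ by at most $2\Omega$, and leaves the infinite ones unchanged.
2. Multiplying $x_N$ by $e^{-s}$ adds $s$ to each $\omega_j$.
3. Moving one index between $N$ and $B$ changes $\nu=\#\{j:\omega_j>0\}$ by at most one. This holds because $\nu$ is the positive index of $Q_N-Q_B$, which changes by a form of rank at most one.

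Now take $x=\bar x(t)$, with the partition $\chi(t)$. Call $t>0$ a *crossing* if it is not a switching time and some $\omega_j(t)=0$. Between switches $\nu$ is nondecreasing, by property 2, and it increases at every crossing. Each switch lowers it by at most one, by property 3. Since $0\le\nu\le n$, there are at most $n+(2S-n)=2S$ crossings.

Let $E$ consist of $0$, $t_K$, and the intermediate switching times and crossings for both $V$ and $V_0$. Then $|E|\le6S$. Between consecutive points of $E$, each finite $\omega_j(t)$ has slope one and does not vanish. So $|\omega_j(t)|\ge\operatorname{dist}(t,E)$. By (5.1) and property 1, replacing $\bar x(t_k)$ by $x^{(k)}$ loses at most $2\Omega$. Now (5.4) gives (5.3). ■

## 6. Newton steps and long steps

Karmarkar's direction is a Newton direction in suitable coordinates [BL3]. When the constraints nearly split, the step $a=1$ is nearly a Newton step for the block $N$, as in [TM]. We need a form of this fact with an explicit error term.

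**Lemma 6.1.** *Suppose that $\chi(t_k)=\chi(t_{k+1})$ and $U_k\le\frac1{10}$. Put*
$$R=\big(|1-a_k|+a_kU_k\big)U_k+6n\zeta_{k+1}.$$
*If $R\le\frac12$, then $U_{k+1}\le R$.*

*Proof.* Write $a=a_k$, and mark quantities at $x^{(k+1)}$ with a plus sign. The vector $q$ is orthogonal to $X^{-1}V_0$. By (3.4), the vector $q\circ(\mathbf e+ar)$ is orthogonal to $(X^+)^{-1}V_0$. Hence
$$r^+=\pi^+\mathbf e=\pi^+z,\qquad\text{where } z=r-a\,q\circ r=(1-a)r+a\,r\circ r.$$
By (3.3) and (3.5) we have $a\rho\le1$, so $\|z\|\le\sqrt n+1\le2n$. Also $\|r_N\|\le U_k$. Commuting $J$ with $\pi^+$ gives
$$\|r_N^+\|\le\|z_N\|+2n\zeta_{k+1}\le\big(|1-a|+aU_k\big)U_k+2n\zeta_{k+1}\le\tfrac12 .$$

The set $N$ is nonempty, because $\max_i q_i\ge1$ and $U_k<1$. It follows that $\|q_N^+\|\ge\frac12$. By (3.1),
$$\frac{\|q_N^+\|\,\|q_B^+\|}{\|q^+\|^2}=\|J(\hat\pi^+-\pi^+)(I-J)\|\le2\zeta_{k+1}.$$
Thus $\|q_B^+\|\le4n\zeta_{k+1}$. Since $U_{k+1}\le\|r_N^+\|+\|q_B^+\|$, the lemma follows. ■

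From now on we consider only indices $k\ge K/2$, for which $\delta\le\delta_k\le2\delta$. If $U_k\le\frac1{10}$, then (3.5) and (2.4) give
$$0.9\,U_k\le\rho\le1.1\,U_k,\qquad a_k\ge3\sqrt\delta,\qquad t_{k+1}-t_k\ge\sqrt\delta . \tag{6.1}$$

A *gap* is an open interval between consecutive points of $E$. Its *core* is the set of indices $k\ge K/2$ such that $t_k$ lies in the gap and $d_k\ge20\Omega$. A core consists of consecutive integers, and $\chi$ is constant on it. On a core, (5.3) gives
$$6n\zeta_k\le e^{3\Omega-d_k}\le\delta^7e^{-d_k/2}. \tag{6.2}$$

**Lemma 6.2.** *If a core contains an index $j$ with $U_j\le\frac1{10}$, then it contains only*
$$O\big(\Omega\delta^{-1/2}+\log(2+t_K)\big)$$
*indices beyond $j$.*

*Proof.* All indices below are understood to lie in the core. We first estimate the effect of a step from an index $k$ with $U_k\le\frac1{10}$.

Suppose that the step is not long, so that $a_k\le1$. Lemma 6.1, with (6.1) and (6.2), gives
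$$U_{k+1}\le(1-2\sqrt\delta)U_k+\delta^7\le\tfrac1{10}. \tag{6.3}$$

Suppose instead that the step is long. Then $k$ is even, $U_k\le18\delta^4$, and $a_kU_k\le2U_k^{3/4}\le1$. Lemma 6.1 gives
$$U_{k+1}\le2U_k^{3/4}+\delta^7e^{-d_{k+1}/2}\le20\delta^3 .$$
The next step is therefore a Newton step, and $d_{k+1}\ge d_{k+2}-\log2$. A second use of Lemma 6.1 gives
$$U_{k+2}\le U_{k+1}^2+\delta^7e^{-d_{k+2}/2}\le8U_k^{3/2}+2\delta^7e^{-d_{k+2}/2}. \tag{6.4}$$

Odd steps are never long. By (6.3) we may thus suppose that $j$ is even. For every even $k\ge j$, the two estimates give
$$U_{k+2}\le(1-2\sqrt\delta)U_k+2\delta^7\le\tfrac1{10}.$$
After $O(\delta^{-1/2}\log(1/\delta))=O(\Omega\delta^{-1/2})$ steps, it follows that $U_k\le\delta^5$ at all later even indices.

From then on every even step is long. Put $h_k=-\log U_k\ge1$. This is finite, because the algorithm has not stopped. By (6.4) and (2.4), for even $k$,
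$$h_{k+2}\ge\min\big(\tfrac54h_k,\ \tfrac12d_{k+2}\big),\qquad t_{k+2}-t_k\ge\tfrac15h_k. \tag{6.5}$$

In the first half of the gap, $d_{k+2}\ge d_k+h_k/5$. By (6.5), the quantity $\min(h_k,d_k/2)$ grows by a factor of at least $1.1$ with each pair of steps. It lies between $1$ and $t_K$, so there are $O(\log(2+t_K))$ such pairs.

In the second half, $d_{k+2}\le d_k-h_k/5$. By (6.5),
$$\frac{h_{k+2}}{d_{k+2}}\ge\min\Big(\frac54\cdot\frac{h_k}{d_k},\ \frac12\Big).$$
This ratio starts at $1/t_K$ or more. After $O(\log(2+t_K))$ pairs it is at least $\frac12$, and it remains so. Thereafter $d_{k+2}\le0.9\,d_k$, and the core ends within $O(\log(2+t_K))$ further pairs.

At most one pair passes over the midpoint of the gap, so the count is complete. ■

## 7. The iteration bound

We can now improve [BL1, Theorem 7.1].

**Theorem 7.1.** *There is an absolute constant $C$ with the following property. Let (2.1) have a normalized objective function with $\langle c,\mathbf e\rangle=1$. Let $0<\eta\le1$, and let $S$ satisfy (2.6). If $K\ge CS^2\log^2(S/\eta)$, then either the algorithm (2.3)–(2.4) stops at an optimal point before reaching $x^{(K)}$, or*
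$$\langle c,y^{(K)}\rangle\le\frac{4n(K+1)}{\eta}\,\langle c,x^{(K)}\rangle\le\exp\big(-\exp(K/(CS))\big). \tag{7.1}$$
*In particular, for $0<\varepsilon\le\frac14$, it finds a point of $\mathbf P$ with objective value at most $\varepsilon$ in*
$$O\big(S^2\log^2(S/\eta)+S\log\log(1/\varepsilon)\big) \tag{7.2}$$
*iterations.*

*Proof.* Taking $C$ large ensures that $K\ge5000$. Suppose that $x^{(K)}$ is reached. Every step with $K/2\le k<K$ belongs to one of four classes.

(a) *Steps that are not plain.* There are at most $2S$ of these.

(b) *Plain steps with $U_k>\frac1{10}$.* If $a_k\ge1$, then $\theta_kU_k^2\ge1/200$. Otherwise the step is short. Then (3.5) gives $\rho\le11U_k^2$, so
$$\theta_kU_k^2\ge\tfrac12a_kU_k^2\ge\frac{\sqrt\delta\,U_k}{2\sqrt{11}}\ge\frac{\sqrt\delta}{70}.$$
By Lemma 5.1 there are $O(S\Omega\delta^{-1/2})$ steps in this class.

(c) *Steps with $U_k\le\frac1{10}$ and $d_k<20\Omega$.* By (6.1), each advances time by at least $\sqrt\delta$. Since $|E|\le6S$, there are $O(S\Omega\delta^{-1/2})$ of them.

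(d) *Steps with $U_k\le\frac1{10}$ and $d_k\ge20\Omega$.* There are fewer than $6S$ cores. By Lemma 6.2 this class has $O(S\Omega\delta^{-1/2}+S\log(2+t_K))$ steps.

As $\delta^{-1/2}\le2\sqrt K$, there is an absolute constant $C_1$ with
$$K\le C_1S\,\Omega\sqrt K+C_1S\log(2+t_K). \tag{7.3}$$

Put $\lambda=\log(S/\eta)\ge\log2$. Since $n\le S$, we have $\Omega\le\lambda+\log(8K)$. For $K\ge CS^2\lambda^2$ it follows that $S\Omega/\sqrt K=O(C^{-1/2}\log C)$. We choose $C\ge4C_1$ so large that the first term on the right of (7.3) is at most $K/2$.

The number $H=K/(2C_1S)$ then satisfies $H\ge\Omega\sqrt K$ and $\log(2+t_K)\ge H$. Therefore
$$t_K\ge e^H-2\ge\Omega+e^{H/2}.$$
This is the second inequality of (7.1). The first follows from (4.2). ■

When $S$ is very large, Karmarkar's bound may be smaller than (7.2). One sequence of iterates achieves both.

**Corollary 7.2.** *Under the same hypotheses, use (2.4) for $K_0=\lceil n\log(n/\varepsilon)\rceil$ iterations, and use $a_k=1/(2\|r\|)$ afterwards. The number of iterations needed to reach objective value at most $\varepsilon$ is then of the order of at most the smaller of (7.2) and $n\log(n/\varepsilon)$.*

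*Proof.* It suffices to show that $O(n\log(n/\varepsilon))$ iterations after the change are enough. We follow [K] and use the potential function
$$G(x)=\sum_{i=1}^n\log\big(\langle c,x\rangle/x_i\big).$$
By concavity, $f_i(g)\ge gf_i(1)\ge g$. So (4.1) gives $G(x^{(K_0)})\le n\log(2n(K_0+1))$.

Each later step has $|a_kr_i|\le\frac12$. We have $\log(1+s)\ge s-s^2$ for $s\ge-\frac12$, and $\sum_i r_i=\|r\|^2\ge1$. The step therefore lowers $G$ by
$$\sum_i\log(1+a_kr_i)\ge\tfrac12\|r\|-\tfrac14\ge\tfrac14 .$$
Finally, $G$ is constant on rays, and $n\log\langle c,y\rangle\le G(y)$ for positive $y\in\mathbf P$. ■

The square in (7.2) arises because the tolerances $\delta_k$ must be nearly summable for Theorem 4.1 to hold. We do not know whether an explicit step size rule can achieve a bound linear in $S$.

## 8. Standard form linear programs

Consider now a primal-dual pair with $n$ variables:
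$$\min\{\langle c,x\rangle:Ax=b,\ x\ge0\},\qquad\max\{\langle b,u\rangle:A^Tu+s=c,\ s\ge0\}. \tag{8.1}$$
The optimal value need not be known. Suppose we are given a strictly feasible pair $(x^0,s^0)$. Let $\Gamma=\langle x^0,s^0\rangle$ be its duality gap, and let $\beta\in(0,1]$ satisfy $x_i^0s_i^0\ge\beta\Gamma/n$ for all $i$. The pair is *well centered* if $\beta$ is bounded below by an absolute constant.

Let $x_i^{\mathfrak m}(G)$ be the largest value of $x_i$ over primal feasible points within $G$ of the optimal value. Define $s_i^{\mathfrak m}(G)$ in the same way for the dual. We use the following fact [ADLNV, Theorem 4.2]: for a strictly feasible pair of problems and every $G>0$,
$$G\le x_i^{\mathfrak m}(G)\,s_i^{\mathfrak m}(G)\le2G. \tag{8.2}$$

As in [K], we combine the two problems. The associated homogeneous problem has $2n+1$ nonnegative variables $(\xi,\sigma,\tau)$, and is
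$$\text{minimize }\ \frac1\Gamma\sum_ix_i^0s_i^0(\xi_i+\sigma_i)-\tau \tag{8.3a}$$
subject to
$$A(x^0\circ\xi)=\tau b,\qquad s^0\circ\sigma-\tau c\in\operatorname{range}(A^T). \tag{8.3b}$$
The vector $\mathbf e$ is feasible and has objective value $1$.

A feasible point with $\tau>0$ represents the feasible pair $x=x^0\circ\xi/\tau$, $s=s^0\circ\sigma/\tau$. Since $\langle x-x^0,s-s^0\rangle=0$, its objective value is $\tau\langle x,s\rangle/\Gamma$. Nonzero feasible points with $\tau=0$ have positive objective value. By strong duality, the objective function is normalized.

Let $\kappa$ be the largest ratio $|v_i/v_j|$ of nonzero entries of a nonzero vector $v\in\ker A$ of minimal support, with $\kappa=1$ if $\ker A=\{0\}$. Let $\kappa^*$ be the infimum of $\kappa$ over positive rescalings of the columns of $A$; see [DHNV].

**Theorem 8.1.** *Let $0<\eta\le1$, $0<\varepsilon\le\frac14$, and $S_0=\sum_i\mathrm{SLC}_\eta(x_i^{\mathfrak m})$, taken on $[0,\Gamma]$. Applied to (8.3), the algorithm (2.3)–(2.4) finds a feasible pair for (8.1) with duality gap at most $\varepsilon\Gamma$ in*
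$$O\Big(S_0^2\log^2\frac{2S_0}{\beta\eta}+S_0\log\log\frac1\varepsilon\Big)$$
*iterations. In particular, for all $b$ and $c$, the number of iterations is*
$$O\Big(n^4\log^2\frac{2n\kappa^*}{\beta}+n^2\log\log\frac1\varepsilon\Big).$$

*Proof.* We estimate the functions (2.5) for the canonical form problem belonging to (8.3). Fix an optimal pair $(x^*,s^*)$, and let $w^*$ be the point representing it with $\tau=1$.

Take a point of the canonical polytope with objective value at most $g$, and add $w^*$. The sum has $1\le\tau\le2n+2$, so it represents a pair with duality gap at most $g\Gamma$. This proves the upper bound in (8.4) below.

Conversely, let $x$ be primal feasible and within $g\Gamma$ of the optimum, where $g\le1$. Represent $(x,s^*)$ with $\tau=1$. The objective value is at most $g$, and (8.3a) gives $\sum_i(\xi_i+\sigma_i)\le2n/\beta$. Multiplying this point by $\beta$ and adding a nonnegative multiple of $w^*$ gives a point of the polytope. Hence
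$$\beta\,\frac{x_i^{\mathfrak m}(g\Gamma)}{x_i^0}\le f_{\xi_i}(g)\le(2n+2)\,\frac{x_i^{\mathfrak m}(g\Gamma)}{x_i^0}. \tag{8.4}$$
The same argument compares $f_{\sigma_i}$ with $s_i^{\mathfrak m}(g\Gamma)/s_i^0$, and gives $\beta\le f_\tau\le2n+1$.

By Lemma A.1 there are staircases $\varphi_i$, with at most $2S_0$ pieces in all, lying between $\frac\eta2x_i^{\mathfrak m}(g\Gamma)$ and $x_i^{\mathfrak m}(g\Gamma)$. The function $\psi_i=\eta g\Gamma/(2\varphi_i)$ is a staircase with the same number of pieces as $\varphi_i$. By (8.2), it lies between $\frac\eta4s_i^{\mathfrak m}(g\Gamma)$ and $s_i^{\mathfrak m}(g\Gamma)$.

The functions $\beta\varphi_i/x_i^0$, $\beta\psi_i/s_i^0$ and the constant $\beta$ now show that (2.6) holds for (8.3), with $S=4S_0+1$ and precision $\eta'=\beta\eta/(8n+8)$.

By (4.1), the $K$-th iterate has $\tau\ge\beta/(2(2n+1)(K+1))$. The pair it represents has relative duality gap $\gamma_K/\tau$. Since $\eta'\le\beta$, this is at most the middle term of (7.1). If the algorithm stops earlier, its output has objective value $0$, hence $\tau>0$, and it represents an optimal pair.

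Theorem 7.1 now gives the first bound. The second follows from Lemma A.2. ■

A totally unimodular matrix has $\kappa=1$, so Theorem 8.1 covers minimum cost flow problems with arbitrary real costs and demands. The bounds on straight line complexity in [DKNOV1] make the theorem applicable in the same way to problems with at most two nonzero entries per column.

## Appendix A. Staircase approximations

Both lemmas are versions of estimates from [ADLNV] and [DKNOV1]. We prove the forms used above.

**Lemma A.1.** *Let $f$ be concave and nondecreasing on $[0,1]$, with $f(0)\ge0$ and $f(1)>0$. There is a staircase $\varphi$ with at most $2\,\mathrm{SLC}_\eta(f)$ pieces such that $\frac\eta2f\le\varphi\le f$.*

*Proof.* Let $h$ attain $\mathrm{SLC}_\eta(f)=m$, with breakpoints $0=g_0<\dots<g_m=1$. On $[g_{j-1},g_j]$ define
$$\varphi(g)=\max\big(f(g_{j-1}),\ f(g_j)\,g/g_j\big).$$
The function $f$ is nondecreasing and $f(g)/g$ is nonincreasing. Hence $\varphi\le f$, with equality at each $g_j$. So $\varphi$ is continuous and has at most $2m$ pieces. Since $h$ is linear on $[g_{j-1},g_j]$, there we have
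$$\eta f(g)\le h(g)\le f(g_{j-1})+f(g_j)\,g/g_j\le2\varphi(g).\qquad■$$

**Lemma A.2.** *For a strictly feasible pair (8.1), we have $\mathrm{SLC}_\eta(x_i^{\mathfrak m})\le n$ with $\eta=1/(8n^2\kappa^{*2})$.*

*Proof.* Rescaling the columns multiplies $x_i^{\mathfrak m}$ by a constant, so we may suppose that $\kappa\le2\kappa^*$. Fix an optimal pair $(x^*,s^*)$. A feasible $x$ has optimality gap $\langle s^*,x\rangle$.

Consider the vectors $v\in\ker A$ of minimal support such that $v_i=1$, and $v_j\ge0$ whenever $x_j^*=0$. Their nonzero entries have absolute values in $[1/\kappa,\kappa]$. Let $\lambda_v(G)$ be the largest $\lambda$ for which $x^*+\lambda v$ is feasible with gap at most $G$.

For feasible $x$, the vector $x-x^*$ is a sum of at most $n$ minimal support vectors whose signs conform to its own [R]. If $x$ has gap at most $G$, then adding any one of these to $x^*$ gives a feasible point with gap at most $G$. Thus
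$$\max\big(x_i^*,\max_v\lambda_v\big)\le x_i^{\mathfrak m}\le x_i^*+n\max_v\lambda_v ,$$
where an empty maximum is $0$.

Define
$$\bar\lambda_v(G)=\min\Big(\min_{v_j<0}x_j^*,\ \min_{v_j>0,\ s_j^*>0}G/s_j^*\Big).$$
Then $\bar\lambda_v/(n\kappa)\le\lambda_v\le\kappa\bar\lambda_v$. So the function $\varphi=\max(x_i^*,\max_v\bar\lambda_v)$ satisfies
$$\varphi/(n\kappa)\le x_i^{\mathfrak m}\le(n+1)\kappa\,\varphi .$$

At each $G>0$, the function $\varphi$ agrees with one of the functions $x_j^*$ (where $x_j^*>0$) or $G/s_j^*$ (where $s_j^*>0$). There are at most $n$ of these, by complementarity. Since $\varphi$ is nondecreasing and $\varphi/G$ is nonincreasing, each agrees with $\varphi$ on an interval, possibly empty. Hence $\varphi/(n\kappa)$ is the required approximation. ■
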